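# A Short Proof of the Optimal Consensus Weights for Generic Star & K-cored Star Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Jafarizadeh and Jamalipour gave formulas for the weights that make distributed averaging fastest on a star whose path branches have different lengths. Their derivation uses stratification and semidefinite programming, and assumes that every branch length occurs at least twice. This paper gives a short elementary proof. The differences and the sums of one sine sequence form two vectors, which certify both the convergence rate and its optimality. It suffices that the greatest length occurs at least twice. The same proof covers stars with K central nodes, under the restriction on K that accompanies the original statement. For networks with at least two branches, we also determine exactly when the formulas are valid.**

## I. INTRODUCTION

Distributed averaging lets the nodes of a network compute the mean of their data by repeatedly combining their values with those of their neighbors. Its speed depends on the weights placed on the edges. The best symmetric weights can be computed by semidefinite programming [1], and for some topologies they are known explicitly.

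Jafarizadeh and Jamalipour [2] found such weights for the generic star, in which paths of different lengths meet at a central node. They block diagonalize the weight matrix by Fourier transforms and apply eigenvalue interlacing. They then form a semidefinite program and its dual, and solve the slackness conditions by induction. This derivation requires at least two branches of every length. They also state, without a separate proof, a version with $K$ central nodes, subject to a restriction on $K$.

Here both results are obtained from one observation. There are two explicit vectors whose differences across each edge have the same modulus. Every weighted Laplacian therefore gives them the same energy, which bounds the convergence rate of every choice of weights. Up to signs and phases the vectors are positive on the branches, and this shows that the proposed weights attain the bound. Only Rayleigh quotients and one sum-of-squares identity are needed. The hypothesis on repeated lengths is replaced by a weaker polygon inequality, which cannot be dropped.

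Section II discusses earlier work and Section III fixes notation. The results are stated in Section IV and proved in Section V. Section VI gives examples, and Section VII concludes.

## II. RELATED WORK

Xiao and Boyd [1] formulated the weight optimization problem. Boyd, Diaconis, Sun and Xiao [3] gave a self-contained solution of its Markov chain version on a path. Reduction by graph symmetry is developed in [4].

Stars with one branch length are treated in [5], with two lengths in [6], and with any number of lengths in [2]. All three papers use stratification and complementary slackness, and we know of no other proof of the general result. The formulas proved below are those of [2]. Our two vectors are in effect its dual variables, written directly on the nodes: their equal edge differences correspond to equation (10) of [2], and the sine sequence appears in its equation (19).

The principles behind the proof are classical. Certifying optimality by extreme eigenvectors with entries of equal modulus comes from the theory of optimal matrix scaling [7, 8]. Embeddings with prescribed edge lengths serve as certificates for Laplacian eigenvalue problems in [9, 10, 11]. Positive eigenvectors of branches are used in [12] to study the algebraic connectivity of weighted trees. The contribution here is a direct construction and verification that replaces the reductions of [2], together with the exact range of validity.

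## III. DISTRIBUTED AVERAGE CONSENSUS ALGORITHM

Consider a connected graph on $N$ nodes, and give each edge $\{i,k\}$ a real weight $w_{ik}$ of either sign. The Laplacian $L$ of these weights satisfies

$$(Lx)_i=\sum_{k\sim i}w_{ik}(x_i-x_k),\qquad x^*Lx=\sum_{\{i,k\}}w_{ik}|x_i-x_k|^2. \tag{1}$$

The algorithm is $x(t+1)=Wx(t)$ with $W=I-L$. Every symmetric matrix that respects the graph and satisfies $W\mathbf 1=\mathbf 1$ has this form.

The convergence rate is measured by the *Second Largest Eigenvalue Modulus* (SLEM) $\sigma(W)$, the largest modulus of an eigenvalue of $W$ on $\mathbf 1^\perp$. Equivalently, it is the least $\sigma$ such that

$$(1-\sigma)\|x\|^2\le x^*Lx\le(1+\sigma)\|x\|^2\quad\text{for all complex }x\perp\mathbf 1. \tag{2}$$

The fastest distributed consensus problem is to minimize $\sigma(W)$ over all weights.

## IV. MAIN RESULTS

A *generic $K$-cored star* has $K$ mutually nonadjacent central nodes and, for $p=1,\dots,B$, has $n_p\ge1$ path branches with $m_p\geq 1$ nodes each. One end of each branch is joined to every central node, by edges that we call *central*. The *generic star* is the case $K=1$.

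Put $M=\max_p m_p$. Let $\theta$ be the solution in $(0,\pi/(2M))$ of

$$\sum_{p=1}^B n_p\tan(m_p\theta)=2K\cot(\theta/2). \tag{3}$$

It exists and is unique, since on this interval the left side increases from $0$ to $\infty$ while the right side is positive and decreasing. Let $\widehat W$ be the matrix with weight $1/2$ on every edge inside a branch, and weight

$$w_p=\frac1K\cdot\frac{(1-\cos\theta)\sin(m_p\theta)}{\sin(m_p\theta)-\sin((m_p-1)\theta)} \tag{4}$$

on each central edge of a branch of length $m_p$.

We call the network *balanced* if

$$\tan(M\theta)\le\frac12\sum_{p=1}^B n_p\tan(m_p\theta). \tag{5}$$

**This holds automatically if at least two branches have length $M$.** In particular, it holds under the assumption $n_1,\dots,n_B\ge2$ made in Section V of [2].

**Remark 1.** In [2], $\theta$ is defined as the smallest root in $(0,\pi)$ of $\det A=0$, where

$$A_{pp}=D_p-1,\qquad A_{pq}=-\sqrt{n_q/n_p}\ \ (p\ne q),\qquad D_p=\frac{2K}{n_p}\cot(m_p\theta)\cot\frac\theta2 .$$

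The two definitions agree. Conjugation by $\operatorname{diag}(\sqrt{n_p})$ turns $A$ into $\operatorname{diag}(D_p)-\mathbf 1\mathbf 1^T$. On $(0,\pi/(2M))$ every $D_p$ is positive, so $\det A=(1-\sum_p1/D_p)\prod_pD_p$ vanishes there exactly when (3) holds.

### A. Generic Star Topology

**Theorem 1.** *On a balanced generic star, the minimum SLEM is $\cos\theta$, and $\widehat W$ is the only weight matrix that attains it.*

For $K=1$, equation (3) turns (5) into $\tan(M\theta)\le\cot(\theta/2)$, that is, $\theta\le\pi/(2M+1)$.

### B. Generic K-Cored Star Topology

**Theorem 2.** *Consider a balanced generic $K$-cored star with $K\ge2$ and*

$$1-\sum_{p=1}^B n_pw_p\le\cos\theta. \tag{6}$$

*The minimum SLEM is $\cos\theta$, and $\widehat W$ attains it. Every optimal matrix has weight $1/2$ inside the branches and total weight $Kw_p$ on the central edges of each branch of length $m_p$. Thus $\widehat W$ is the only optimum that treats the central nodes alike.*

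Condition (6) is the restriction on $K$ in Remark 3 of [2], with equality allowed.

**Remark 2.** The hypotheses are exact for networks with at least two branches. If (5) fails, or if $K\ge2$ and (6) fails, then the assertion that $\widehat W$ is optimal with SLEM $\cos\theta$ is false. Appendix B proves this supplement, which is not needed for the theorems.

## V. PROOF OF MAIN RESULTS

We prove both theorems together. Write $s=\cos\theta\in(0,1)$ and $\widehat L=I-\widehat W$. For a branch $b$ of length $\ell$, put $\tau_b=\tan(\ell\theta)$, so that (3) reads $\sum_b\tau_b=2K\cot(\theta/2)$.

### A. Construction of Two Vectors

Number the nodes of a branch $b$ as $1,\dots,\ell$, starting from its free end, and put

$$f_j=\frac{\sin(j\theta)}{\cos(\ell\theta)},\qquad\text{so that}\qquad 0=f_0<f_1<\dots<f_\ell=\tau_b.$$

Define vectors $u,v$ on the whole network by

$$u_j=\frac{f_j-f_{j-1}}{1-s},\qquad v_j=\frac{f_j+f_{j-1}}{1+s}$$

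on each branch, and by $u_c=0$, $v_c=2/\sin\theta$ at each central node $c$. Then $u$ is positive on the branches and $v$ is positive everywhere.

The addition formula for the sine gives $f_{j-1}+f_{j+1}=2sf_j$ and $sf_\ell-f_{\ell-1}=\sin\theta$. Hence

$$u_j-u_{j+1}=2f_j=v_j+v_{j+1}\quad(1\le j<\ell),\qquad u_\ell-v_\ell=\frac{2(sf_\ell-f_{\ell-1})}{1-s^2}=v_c .$$

So on every edge $\{i,k\}$, with $i$ the end farther from the center,

$$u_i-u_k=v_i+v_k>0. \tag{7}$$

The weight (4) equals $f_\ell/(Ku_\ell)>0$. Thus the weight of an edge times the quantity (7) is $f_j$ on $\{j,j+1\}$, and is $f_\ell/K$ on each of the $K$ central edges of the branch.

Let $Q$ be $\widehat L$ with its off-diagonal signs reversed, so that $(Qx)_i=\sum_{k\sim i}\widehat w_{ik}(x_i+x_k)$. At a branch node $j$ and a central node $c$ we obtain

$$\begin{aligned}
(\widehat Lu)_j&=f_j-f_{j-1}=(1-s)u_j,\\
(Qv)_j&=f_j+f_{j-1}=(1+s)v_j,\\
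(Qv)_c&=\tfrac1K\textstyle\sum_b\tau_b=2\cot(\theta/2)=(1+s)v_c.
\end{aligned} \tag{8}$$

The graph is bipartite, so $Q=S\widehat LS$, where the diagonal matrix $S$ is $+1$ on one part and $-1$ on the other.

### B. Convergence Rate of the Proposed Weights

We use a standard fact, proved by one identity in Appendix A: if a real symmetric matrix has nonnegative off-diagonal entries, then a positive eigenvector belongs to its largest eigenvalue.

Applied to $Q$ and $v$, this shows that every eigenvalue of $\widehat L$ is at most $1+s$. Applied to $-\widehat L$ and $u$, both restricted to the branch nodes, it shows that $y^T\widehat Ly\ge(1-s)\|y\|^2$ for every real $y$ that vanishes at the central nodes.

Now let $x\perp\mathbf 1$ be a real eigenvector of $\widehat L$ with eigenvalue $\lambda$. If $x$ has the same value $a$ at all central nodes, as it must when $K=1$, then $y=x-a\mathbf 1$ gives

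$$\lambda\|x\|^2=y^T\widehat Ly\ge(1-s)\|y\|^2=(1-s)(\|x\|^2+Na^2). \tag{9}$$

Otherwise, subtracting the eigenvalue equations at two central nodes where $x$ differs gives $\lambda=\sum_pn_pw_p$, and (6) applies. In both cases $\lambda\ge1-s$. Therefore $\sigma(\widehat W)\le s$.

### C. Optimality of the Proposed Weights

Choose complex numbers $\zeta_b$ of modulus one with $\sum_b\zeta_b\tau_b=0$. If every $n_p\ge2$, take the $n_p$-th roots of unity on the branches of type $p$.

In general, (5) says that no $\tau_b$ exceeds half the total. While more than three numbers remain, merge the two smallest, which preserves this property. We end with two equal numbers or the sides of a possibly degenerate triangle, and the directions of the sides give the $\zeta_b$.

Let $U$ equal $\zeta_bu$ on branch $b$ and zero at the central nodes, and let $V=Sv$. The entries of $u$ on branch $b$ telescope to $\tau_b/(1-s)$, so $U\perp\mathbf 1$. Also $V\perp\mathbf 1$, because $\widehat LV=(1+s)V$. By (7), $|U_i-U_k|=|V_i-V_k|$ on every edge. Hence (1) gives

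$$U^*LU=V^*LV\qquad\text{for every choice of weights.}$$

For $L=\widehat L$, equations (8) show that this common value is

$$E=(1-s)\|U\|^2=(1+s)\|V\|^2>0.$$

For an arbitrary $W=I-L$ with SLEM $\sigma$, inequality (2) now yields

$$\frac{1-\sigma}{1-s}\,E\ \le\ U^*LU\ =\ V^*LV\ \le\ \frac{1+\sigma}{1+s}\,E. \tag{10}$$

If $\sigma<s$, the left side exceeds $E$ and the right side is below $E$. So $\sigma\ge s$, and $\widehat W$ is optimal with SLEM $s$.

Finally, suppose $\sigma=s$. Then equality holds in (10), so the positive semidefinite matrix $(1+s)I-L$ annihilates $V$. That is,

$$\sum_{k\sim i}w_{ik}(v_i+v_k)=(1+s)v_i\quad\text{for all }i.$$

Read from the free end of a branch inward, these equations determine its internal weights one at a time, and then the sum of its central weights. Since $\widehat W$ satisfies the same equations, these values are $1/2$ and $Kw_p$. This proves Theorems 1 and 2. ∎

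## VI. EXAMPLES

*Equal branches.* With $t_p=\tan(m_p\theta)\tan(\theta/2)$, equations (3) and (4) become

$$\sum_pn_pt_p=2K,\qquad w_p=\frac{t_p}{K(1+t_p)}.$$

For $n\ge2$ branches of one length, the central weight is $2/(n+2K)$, as in [5].

*A dominant branch.* The star with one branch of length 1 and one of length 2 is a path on four nodes. Here $\theta<\pi/4$, and $\widehat W$ has the eigenvalue $-\cos\theta$. The constant weights $1/2$ have SLEM $\cos(\pi/4)<\cos\theta$. So the formulas do not hold for all generic stars.

*A single longest branch.* Take $K=1$ and $m=[3\ 2\ 1]$ with $n_1=1$. Balance means $\theta\le\pi/7$, which by (3) is equivalent to

$$n_2\tan(2\pi/7)+n_3\tan(\pi/7)\ge\tan(3\pi/7)\approx4.38.$$

For $n=[1\ 3\ 2]$ the left side is about $4.73$. Theorem 1 therefore applies, although the derivation in [2] does not. For $n=[1\ 2\ 3]$ it is about $3.95$, so by Remark 2 the matrix $\widehat W$ is not optimal. Both networks appear in Table 1 of [2].

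## VII. CONCLUSION

The optimal weights for balanced generic stars, and for balanced $K$-cored stars satisfying (6), follow from two explicit vectors. Their positivity bounds the spectrum for the proposed weights, and the edge identity (7) rules out anything faster. The optimal weights outside this range are not determined here.

## APPENDIX A

### POSITIVE EIGENVECTORS

The following is the symmetric case of a standard part of Perron–Frobenius theory.

**Lemma.** *Let $H$ be real symmetric with $H_{ik}\ge0$ for $i\ne k$. Suppose $Hg=\mu g$, with every $g_i>0$. Then $x^THx\le\mu\|x\|^2$ for all real $x$. Equality holds exactly when $x_i/g_i=x_k/g_k$ for all $i\ne k$ with $H_{ik}>0$.*

*Proof.* Expanding the squares and using $\sum_{k\ne i}H_{ik}g_k=(\mu-H_{ii})g_i$ gives

$$\sum_{i<k}H_{ik}\,g_ig_k\Big(\frac{x_i}{g_i}-\frac{x_k}{g_k}\Big)^2=\mu\|x\|^2-x^THx.\qquad∎$$

## APPENDIX B

### NECESSITY OF THE HYPOTHESES

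We prove Remark 2. If $K\ge2$ and (6) fails, the difference of the coordinate vectors of two central nodes is an eigenvector of $\widehat W$ with eigenvalue $1-\sum_pn_pw_p>s$. Hence $\sigma(\widehat W)>s$.

It remains to treat the case where (5) fails, and either $K=1$ or (6) holds. Section V-B did not use (5), so the eigenvalues of $\widehat L$ on $\mathbf 1^\perp$ lie in $[1-s,1+s]$. The upper end is attained, so $\sigma(\widehat W)=s$. We perturb the weights to move the spectrum strictly inside this interval.

Label the longest branch $0$. Then $\tau_0>T:=\sum_{b\ne0}\tau_b>0$, so this branch is strictly longer than the others and has an internal edge. Let $\delta_e$ denote the quantity (7) on an edge $e$. Let $\Delta$ be the Laplacian with weight

- $-\tau_0/\delta_e^2$ on one internal edge $e$ of branch $0$;
- $\tau_b/(K\delta_e^2)$ on each central edge $e$ of each branch $b\ne0$;
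- zero on all other edges.

By the equality case of the Lemma, the eigenspace of $\widehat L$ for $1+s$ is spanned by $V$. We have $V^T\Delta V=T-\tau_0<0$.

Next let $x$ be a real eigenvector for $1-s$. Write $x=x'+z$, where $x'$ is obtained by replacing the central entries of $x$ by their mean. Permuting the central nodes preserves $\widehat L$, so $\widehat Lx'=(1-s)x'$ and $x'\perp\mathbf 1$. Applying (9) to $x'$ shows that this mean is zero and that equality holds. By the Lemma, $x'=a_bu$ on each branch $b$ for some real $a_b$.

Orthogonality to $\mathbf 1$ gives $\sum_ba_b\tau_b=0$. By Cauchy–Schwarz, $\tau_0^2a_0^2\le T\sum_{b\ne0}\tau_ba_b^2$. Since $z$ is supported on the central nodes and has sum zero, there is a constant $\kappa>0$ such that

$$x^T\Delta x=-\tau_0a_0^2+\sum_{b\ne0}\tau_ba_b^2+\kappa\|z\|^2\ \ge\ \Big(1-\frac T{\tau_0}\Big)\sum_{b\ne0}\tau_ba_b^2+\kappa\|z\|^2\ >\ 0.$$

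The last inequality is strict because otherwise $z$ and all the $a_b$ would vanish, and so would $x$.

Finally we use first-order perturbation theory for symmetric matrices [13, Ch. II]. The eigenvalues of $\widehat L+\varepsilon\Delta$ issuing from an eigenvalue $\lambda$ are $\lambda+\varepsilon\nu+o(\varepsilon)$, where $\nu$ runs over the eigenvalues of the compression of $\Delta$ to the eigenspace of $\lambda$. For small $\varepsilon>0$, all eigenvalues on $\mathbf 1^\perp$ therefore lie strictly between $1-s$ and $1+s$. So $\widehat W$ is not optimal. ∎

## REFERENCES

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, pp. 65–78, 2004.

[2] S. Jafarizadeh and A. Jamalipour, "A solution to fastest distributed consensus problem for generic star & K-cored star networks," arXiv:1201.4480, 2012.

[3] S. Boyd, P. Diaconis, J. Sun, and L. Xiao, "Fastest mixing Markov chain on a path," *Amer. Math. Monthly*, vol. 113, pp. 70–74, 2006.

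[4] S. Boyd, P. Diaconis, P. A. Parrilo, and L. Xiao, "Fastest mixing Markov chain on graphs with symmetries," arXiv:0709.0955, 2007.

[5] S. Jafarizadeh and A. Jamalipour, "Weight optimization for distributed average consensus algorithm in symmetric, CCS & KCS star networks," arXiv:1001.4278, 2010.

[6] S. Jafarizadeh, "Fastest distributed consensus problem on fusion of two star networks," arXiv:1003.3543, 2010.

[7] G. E. Forsythe and E. G. Straus, "On best conditioned matrices," *Proc. Amer. Math. Soc.*, vol. 6, pp. 340–345, 1955.

[8] G. H. Golub and J. M. Varah, "On a characterization of the best $\ell_2$ scaling of a matrix," Tech. Rep. TR-72-08, University of British Columbia, 1972.

[9] F. Göring, C. Helmberg, and M. Wappler, "Embedded in the shadow of the separator," *SIAM J. Optim.*, vol. 19, pp. 472–501, 2008.

[10] F. Göring, C. Helmberg, and S. Reiss, "Graph realizations associated with minimizing the maximum eigenvalue of the Laplacian," *Math. Program.*, vol. 131, pp. 95–111, 2012.

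[11] B. Osting, "Extremal graph realizations and graph Laplacian eigenvalues," arXiv:2206.10010, 2022.

[12] S. Kirkland, M. Neumann, and B. L. Shader, "Characteristic vertices of weighted trees via Perron values," *Linear and Multilinear Algebra*, vol. 40, pp. 311–325, 1996.

[13] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
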